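# Weighted Matching on General Graphs with Õ(n^{7/5}) Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edges of an $n$-vertex graph, with integer weights of magnitude at most $W$, are divided between two players whose computing power is unlimited. We show they can find a maximum weight matching deterministically by exchanging $n^{7/5}\log^{O(1)}(nW)$ bits. To our knowledge this is the first bound with exponent below $3/2$ for weighted matching on general graphs. The same bound holds for maximum weight perfect matching, and for finding negative cycles and shortest paths in undirected graphs. The protocol is a cutting plane method that stores the blossom duals in a sketch of small dimension. The key step uses Gabow's canonical duals to show the sketch loses little. We do not reach the near-linear bound known for bipartite graphs.

## 1 Introduction

Gabow [6] showed that the dual variables for weighted matching are themselves weights of subgraphs. In particular, on a critical graph the entire dual solution is determined by $n$ numbers, the weights of the maximum matchings that miss one vertex. He asked if this interpretation has algorithmic uses. This paper gives one, in a setting where the dimension of the dual is the main obstacle.

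Alice and Bob know the vertex set of a weighted graph $G$, and each holds part of the edges. Both are to learn a maximum weight matching. Only the bits they exchange are counted. For bipartite graphs Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [1] achieve $\tilde O(n)$ bits by running a cutting plane method on the $n$ dual variables. General graphs have exponentially many dual variables. Cheng, Jiang, Sawettamalya and Yu [2] obtain $\tilde O(n^{3/2})$ bits for maximum cardinality matching, by simulating a combinatorial algorithm. The scaling algorithms for weighted matching [3, 7] perform $\tilde O(\sqrt n)$ searches per scale, which points to the same exponent. We know of no weighted protocol with a smaller one.

**Theorem 1.1** *For integer weights of magnitude at most $W$, a deterministic protocol finds a maximum weight matching of a general graph using $O(n^{7/5}\log^6 n\,\log^3(nW))$ bits. The same holds for a maximum weight perfect matching, if one exists.*

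Corollary 5.2 extends the bound to Gabow's vertex duals and to undirected shortest paths with negative edges. The theorem includes unit weights, but our claim of novelty is for the weighted problem. The recent preprint [14] studies maximum matching in the quantum query model using matching duality, and its methods may give a better communication bound for unit weights.

The method is as follows. Scaling reduces the problem to one with bounded duals, at the price of leaving $f$ vertices per scale to be repaired at the end. Each repair costs $O(n)$ edges. Blossoms of at most $k$ vertices are represented exactly, in $\tilde O(nk^2)$ dimensions. Larger blossoms get only $\tilde O(n)$ dimensions. That is too few to represent an arbitrary convex combination of dual solutions. So we add a small concave penalty on blossom size. The sketch can then lose only as much as the canonical dual would save in penalty, and near an optimum that saving is small. This works when $k^3\approx n/f$. Balancing $nk^2$ against $nf$ gives $k=n^{1/5}$.

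Several ingredients are borrowed. Cutting planes were applied to the communication problem in [1]. Postponing a few free vertices, and solving small blossoms afresh at each scale, are ideas of Duan, Pettie and Su [3]. Attaching a potential to each possible base of a blossom resembles the linear program of Ventura and Eisenbrand [13]. We also use superimposed codes [8] and the standard embedding of a star in $\ell_\infty$ [9]. Sebő's potentials [12] are the $T$-join counterpart of the canonical duals.

Section 2 reviews the duals and states them in terms of lengths. Section 3 constructs the sketches. Section 4 gives the cutting plane protocol for bounded duals, and Section 5 the scaling. Section 6 lists open questions.

We close this section with notation and terminology. For a function $f$ and a set $S$, $f(S)$ is the sum of $f$ over $S$. An edge is treated as a set of two vertices, so $y(uv)=y(u)+y(v)$. An edge *crosses* $S$ if exactly one end is in $S$. The set $\gamma(S)$ consists of the edges with both ends in $S$. We write $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the maximum norm. A matching *respects* a set $S$ if exactly one vertex of $S$, its *base*, is not matched within $S$.

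A player *reveals* an edge by sending its ends and original weight, in $O(\log nW)$ bits. $H$ always denotes the set of edges revealed so far, and $\nu(H)$ is the maximum weight of a matching in $H$. The players send only edges and constant-length signals. All other quantities, including real numbers, are functions of the transcript and are never sent. So it suffices to count revealed edges.

## 2 Duals and lengths

### 2.1 Review of matching fundamentals

See [4, 11] for the facts in this subsection. The duals for maximum weight matching are nonnegative functions $y$ on vertices and $z$ on odd sets of vertices. They *dominate* edge $e$ if
$$y(e)+z\{S: e\subseteq S\}\ge w(e),$$
and $e$ is *tight* if equality holds. The *objective* is $y(V)+\sum_S z(S)(|S|-1)/2$. If the edges of a matching $M$ are dominated then
$$\text{objective}-w(M)\ \ge\ y\{v: v \text{ free in } M\}+\sum_S z(S)\Big(\frac{|S|-1}{2}-|M\cap\gamma(S)|\Big).\tag{1}$$

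A *structured matching* consists of a matching, a forest of blossoms that it respects, and duals that dominate every edge. The support of $z$ consists of blossoms, and all matched edges and blossom edges are tight. We always keep these edges in $H$. A free vertex with $y>0$ is *active*. A structured matching with no active vertex is *optimum*: its weight equals the objective.

Edmonds' algorithm can start from any structured matching. A search grows alternating trees from all active vertices. As time advances, $y$ falls at rate 1 on outer vertices and rises at rate 1 on inner vertices. On maximal blossoms $z$ rises at rate 2 if the blossom is outer and falls at rate 2 if it is inner. A blossom is expanded only when it is maximal and has $z=0$.

A search ends when an augmenting path becomes tight or an outer vertex reaches $y=0$. Rematching a path then lowers the number of active vertices, and no new active vertex appears. Each search has $O(n)$ grow, shrink and expand steps.

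**Lemma 2.1** *From a structured matching with $t$ active vertices, the players can reach an optimum one by revealing $O(tn)$ edges.*

**Proof:** Before each step, each player reveals the edge among their own that would cause the earliest event. This determines the step. $\Box$

Now suppose a structured matching has $y\le R$ everywhere. Let $d(B)$ be the total $z$ value of blossom $B$ and its ancestors. The *cores* are the maximal blossoms with $d(B)>2R$, together with the remaining single vertices. They partition $V$. Define $z^-$ to equal $z$ on blossoms properly inside a core, $d(B)-2R$ on a core $B$ that is not a single vertex, and 0 elsewhere.

**Lemma 2.2** *Run Edmonds' algorithm from this structured matching on any subgraph containing $H$. It ends with duals $y'$ and $z^-+z'$, where $y'\le 2R$, $z'\ge0$ is supported on unions of cores, and each vertex has $z'\{S:v\in S\}\le 4R$. For any pair of vertices, the left side of the dominance inequality falls by at most $2R$.*

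**Proof:** An active vertex stays outer, so the total elapsed time is at most $R$. This gives the first and last bounds.

Over the whole run, the $z$ values of blossoms containing a given vertex fall by at most $2R$ in total, and rise by at most $2R$. The value of a core $B$ can fall only after the values of its original ancestors have been exhausted. So $B$ is never expanded, and its value stays at least $d(B)-2R$. Nothing changes inside $B$. Initially $z-z^-$ sums to at most $2R$ over the sets containing any vertex. So it ends at most $4R$. $\Box$

### 2.2 Packings

Adjoin a point $r$ that belongs to no set. A *packing* is a nonnegative function $z$ on the odd subsets of $V$, singletons included. Its *mass* $|z|$ is the sum of its values. It defines a length on pairs from $V+r$,
$$\varphi_z(u,v)=z\{S: uv \text{ crosses } S\}.$$
We call $\varphi_z(v,r)$ the *depth* of $v$. Substitute $a(v)=y(v)+\varphi_z(v,r)/2$ and $a(r)=0$. Then the dominance inequality and the objective become
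$$a(e)-\varphi_z(e)/2\ge w(e),\qquad a(V)-|z|/2 .\tag{2}$$
The condition $y(v)\ge0$ is dominance for a pair $vr$ of weight 0. If $a$ is held fixed, deleting a set $S$ from $z$ preserves dominance and raises the objective by $z(S)/2$.

For a matching $M$, let $M^+$ be $M$ plus the pairs $vr$ for free vertices $v$. Every odd set is crossed by $M^+$. The respected sets are exactly those crossed once, and the crossing pair is the *base edge* of the set. So if $M$ respects the sets of $z$ then $\varphi_z(M^+)=|z|$.

A *reduction* of $z$ is a packing $\psi$ with $|\psi|=|z|$ and $\varphi_\psi\le\varphi_z$. Comparing lengths on $M^+$ shows that if $M$ respects the sets of $z$, it respects those of $\psi$. Comparing lengths within cores shows that if the sets of $z$ are unions of cores, so are those of $\psi$.

**Lemma 2.3** *Let $h$ be concave and nondecreasing. Every packing $z$ has a laminar reduction $\psi$ with $\sum\psi(S)h(|S|)\le\sum z(S)h(|S|)$.*

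**Proof:** Among reductions satisfying the inequality, minimize the total length of all pairs. Suppose two sets $S,T$ of the support intersect and are not nested. Move some mass from each to $S\cap T$ and $S\cup T$ if these are odd, and otherwise to $S-T$ and $T-S$. No length increases, and the inequality is preserved. Some length decreases, a contradiction. $\Box$

The next lemma is the form in which we use the canonical duals. Recall Theorem 4.2 of [6]. A critical graph with real weights has a blossom tree spanning all its vertices, with dominating duals $y,z$ that are tight on all blossom edges. Here $y$ may have either sign, and $z$ is supported on the blossoms and is nonnegative except at the root. For any blossom $U$ and $v\in U$, the blossom edges contain a perfect matching of $U-v$ that respects every subblossom. When $U$ is the root this matching has maximum weight.

**Lemma 2.4** *Let $M$ respect the sets of a packing $z$. There is a laminar reduction $\psi$ of $z$ with the following property. For every $U$ in the support of $\psi$ and every $v\in U$, some pairing $N$ of the vertices of $U-v$ has*
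$$\varphi_z(N)=\psi\{U'\subseteq U: v\notin U'\}.$$

**Proof:** Form a complete graph on $V$, the point $r$, and one further copy of $r$ for each free vertex. Give it weights $-\varphi_z$. It has an odd number of vertices, so it is critical. Any matching that misses only $r$ crosses every set of $z$, so it has length at least $|z|$. The matching corresponding to $M^+$ has length exactly $|z|$.

Let $y^*,z^*$ be Gabow's duals for this graph. Put $\psi(B)=z^*(B)/2$ for nonroot blossoms $B$, and put $\psi(\{v\})=-y^*(v)-z^*\{B:v\in B\}/2$. Dominance now reads $\varphi_\psi\le\varphi_z$, with equality on blossom edges.

We check that $\psi(\{v\})\ge0$. In the smallest blossom containing $v$, the cycle has edges $vu,vu'$ to two other subblossoms. So
$$\varphi_z(uu')\le\varphi_z(uv)+\varphi_z(vu')=\varphi_\psi(uu')+2\psi(\{v\})\le \varphi_z(uu')+2\psi(\{v\}).$$

Delete from $\psi$ all sets containing $r$. A remaining set with positive value contains no copy of $r$, since the copies are at distance 0 from $r$. Consider the matching of blossom edges that misses $r$. It crosses each remaining set once and no deleted set. It has minimum length, so $|\psi|=|z|$.

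Finally take $N$ to be the matching of blossom edges on $U-v$. It crosses a set $U'\subseteq U$ once if $v\notin U'$, and it crosses no other set. Its edges are tight, which gives the formula. $\Box$

## 3 Sketching the blossoms

Throughout this section we fix a matching $M$, a partition of $V$ into cores, and an integer $k\ge2$. A set is *admissible* if it is a union of cores and $M$ respects it. It is *small* if it has at most $k$ vertices and *large* otherwise.

Fix $4n$ distinct *codes*. These are vectors of $O(\log n)$ entries $\pm1$, each with first entry $+1$. A *map* $p$ assigns to each vertex a real vector of the same dimension, with $p(r)=0$. It defines lengths $\ell_p(u,v)=\|p(u)-p(v)\|$.

**Lemma 3.1** *Take a map $p$, distinct codes $g_i$ and numbers $m_i\ge0$. For $0<\theta<m_i$ define the ball*
$$B(i,\theta)=\{v:\|p(v)-m_ig_i\|<\theta\}.$$
*No ball contains $r$. The pairs $(i,\theta)$ whose ball is crossed by $uv$ have total measure at most $\ell_p(u,v)$.*

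**Proof:** The point $m_ig_i$ is at distance $m_i$ from 0 and $m_i+m_j$ from $m_jg_j$. So $r$ is in no ball, and balls with different indices are disjoint.

Let $\rho_i(v)=\|p(v)-m_ig_i\|$. If only one index $i$ has balls containing $u$ or $v$, the measure is at most $|\rho_i(u)-\rho_i(v)|$. If two indices do, it is $m_i-\rho_i(u)+m_j-\rho_j(v)$. The triangle inequality bounds both by $\ell_p(u,v)$. $\Box$

Thus the pairs whose balls are odd define a packing with lengths at most $\ell_p$.

### 3.1 Small sets

Choose sets $D_1,\dots,D_L\subseteq V$, with $L=O(k^2\log n)$, such that whenever $b\in S$ and $|S|\le k$, some $j$ has $S\cap D_j=\{b\}$. Random sets of density $1/k$ have this property with positive probability, by a union bound. Give each vertex $b$ its own code $g(b)$.

Let $\mathcal P$ be the linear space of tuples of maps $\mathbf p=(p_1,\dots,p_L)$ such that each $p_j$ is constant on cores and satisfies these conditions:

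(i) Each $b\in D_j$ has $p_j(b)=q_{jb}\,g(b)$ for some real number $q_{jb}$.

(ii) Each edge $uv\in M$ with $u,v\notin D_j$ has $p_j(u)=p_j(v)$.

(iii) Each $v\notin D_j$ that is free or matched into $D_j$ has $p_j(v)=0$.

Write $\ell_{\mathbf p}=\sum_j\ell_{p_j}$ and $|\mathbf p|=\sum_{j,b} q_{jb}$. Note that $|\mathbf p|$ is linear in $\mathbf p$ and $\ell_{\mathbf p}$ is convex.

**Lemma 3.2** *(i) Each packing $z$ of small admissible sets has an image $\iota(z)\in\mathcal P$ with $|\iota(z)|=|z|$ and $\ell_{\iota(z)}\le\varphi_z$.*

*(ii) For each $\mathbf p\in\mathcal P$, some packing $z$ of unions of cores has $|z|\ge|\mathbf p|$ and $\varphi_z\le\ell_{\mathbf p}$.*

**Proof:** (i) For a set $S$ with base $b$, choose $j$ with $S\cap D_j=\{b\}$. Let $p_j$ be $g(b)$ on $S$ and 0 elsewhere, and let the other maps vanish. The three conditions hold because only the base edge of $S$ crosses it. Extend linearly.

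(ii) For each $j$ apply Lemma 3.1, with one index for each $b\in D_j$ having $q_{jb}>0$. A ball of $b$ contains $b$. It contains no other vertex of $D_j$; for a vertex with negative $q$, compare first entries. It contains no vertex mapped to 0. Its remaining vertices are therefore paired by $M$, so it is odd. Add the $L$ resulting packings. $\Box$

### 3.2 Large sets

Let $s_i=1.01^i k$ for $0\le i<\Lambda$, where $\Lambda=O(\log n)$ and $s_{\Lambda-1}\ge n$. For $s=s_i$, *class* $s$ consists of the admissible sets $S$ with $s<|S|\le1.01s$. For a parameter $\varepsilon>0$ define
$$h(t)=\varepsilon\sum_i\min\{t,s_i\},\qquad \mathrm{pen}(z)=\sum_S z(S)h(|S|).$$
The function $h$ is concave and nondecreasing, and $h(t)\le\varepsilon\Lambda t$.

Fix a class $s$. Let $\bar h$ be the linear function that agrees with $h$ on $[s,1.01s]$. It has nonnegative slope and $\bar h\ge h$. Furthermore
$$\bar h(t)-h(t)\ge \varepsilon s/100\qquad\text{for } t\notin[0.99s,\,1.02s].\tag{3}$$
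A packing $z$ of sets in the class is *$\alpha$-stable* if every reduction $\psi$ of $z$ has $\mathrm{pen}(\psi)\ge\mathrm{pen}(z)-\alpha\varepsilon s/100$.

A *system* is a family of disjoint vertex sets with sizes in $[0.99s,1.02s]$. A set $S$ of the class *fits* a member $I$ if $|S\cap I|\ge0.9s$. Two sets that fit the same member share at least $0.78s$ vertices. Two sets that fit different members share at most $0.22s$.

A *labelling* assigns codes $g(S)$ to some sets of the class, using at most $3n$ codes. It must give two labelled sets the same code exactly when they share more than $s/2$ vertices. The *sketch* of a packing $z$ is the map
$$p(v)=\sum\{z(S)g(S): v\in S,\ S\text{ labelled}\}.$$
It is linear in $z$ and constant on cores, and $\ell_p\le\varphi_z$. Codes can cancel, so $\ell_p$ may be far smaller than $\varphi_z$. The main lemma says that for stable packings it is still large enough.

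**Lemma 3.3** *Let $z$ be $\alpha$-stable.*

*(i) There is a system such that the sets fitting no member have mass $O(\alpha)$.*

*(ii) Take any labelling, with sketch $p$, and let the unlabelled sets have mass $u$. Some packing $\hat z$ of unions of cores has $\varphi_{\hat z}\le\ell_p$ and $|\hat z|\ge|z|-O(\alpha+u)$.*

**Proof:** Take $\psi$ from Lemma 2.4. Call a set of $\psi$ *medium* if its size is in $[0.99s,1.02s]$. Depths under $\psi$ are no larger than under $z$, so $\sum\psi(U)|U|\le\sum z(S)|S|$. Since the masses are equal,
$$\mathrm{pen}(z)=\sum z(S)\bar h(|S|)\ge\sum\psi(U)\bar h(|U|).$$
By (3) and stability, the sets of $\psi$ that are not medium have mass at most $\alpha$.

A medium set cannot contain two disjoint medium sets. So the medium sets form disjoint chains. Let chain $i$ have smallest set $I_i$, largest set $J_i$ and mass $\mu_i$. The sets $I_i$ form a system, and $\sum\mu_i\ge|z|-\alpha$.

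Choose a *center* $v_i\in I_i$ for each $i$, uniformly and independently. Lemma 2.4 gives pairings $N_i$ of $J_i-v_i$. Only sets that are not medium contribute to their lengths, so
$$\sum_i\varphi_z(N_i)\le\alpha.\tag{4}$$

Let $b_ic_i$ be the base edge of $J_i$, with $b_i\in J_i$. The symmetric difference of $N_i$ and $M\cap\gamma(J_i)$ contains a path from $b_i$ to $v_i$. Prefix the edge $c_ib_i$ to get a path $P_i$. Each edge of $P_i$ belongs to $N_i$ or $M^+$. Two of these paths can share an edge only if it is the first edge of both.

Every set of chain $i$ contains $v_i$ and not $c_i$. Hence
$$\varphi_z(v_i,r)\ge\mu_i,\qquad\varphi_z(v_i,c_i)\ge\mu_i .\tag{5}$$
For the same reason the union of the paths has $\varphi_z$-length at least $\sum\mu_i$. Since $\varphi_z(M^+)=|z|$, (4) shows that the edges of $M^+$ on no path have total length at most $2\alpha$.

For a set $S$ of $z$, let $A_S$ be the event that some $N_i$ crosses $S$ or the base edge of $S$ is on no path. For every choice of centers, the sets with $A_S$ have mass at most $3\alpha$. Let $n_S$ be the number of centers in $S$.

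**Claim 1** *There is a family $\mathcal G$, containing all but $O(\alpha)$ of the mass of $z$, with these properties. Each $S\in\mathcal G$ fits some $I_i$. Unless $A_S$ occurs, $v_i$ is the only center in $S$. Also $\mathbb E[(1+n_S)1_{A_S}]\le4\Pr(A_S)$.*

Suppose $A_S$ does not occur. Then $P_j$ can cross $S$ only at the base edge of $S$, and it does so exactly when that edge has an end in $J_j$. So whether $v_j\in S$ is determined by whether $c_j\in S$ and whether the base edge meets $J_j$. Neither depends on the centers. Call this determined answer the *prediction* for $j$.

The sets with $\Pr(A_S)>1/100$ have mass at most $300\alpha$. Consider any other set $S$. The predictions fail independently, and all are correct with probability at least $1-\Pr(A_S)$. So the expected number of failures is at most $-\ln(1-\Pr(A_S))\le2\Pr(A_S)$.

If $v_j$ is predicted to be in $S$ then $|S\cap I_j|\ge0.99|I_j|$, so $S$ fits $I_j$. This can hold for at most one $j$. Put $S$ in $\mathcal G$ if it holds for one. Then $n_S$ is at most 1 plus the number of failures, which gives the stated expectation.

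Every set has $\mathbb E\,n_S\le1.01/0.99<2$. By (5), $\sum z(S)n_S\ge|z|-\alpha$. Taking expectations gives
$$|z|-\alpha\le z(\mathcal G)+6\alpha+600\alpha,$$
which proves the claim. $\diamondsuit$

Claim 1 gives part (i). For part (ii) call $S$ *regular* if it is labelled, belongs to $\mathcal G$, and $A_S$ does not occur. By Claim 1 we can fix the centers so that
$$\sum\{z(S)(1+n_S): S\text{ irregular}\}=O(\alpha+u).$$

Let $e_i$ be the mass of the irregular sets that meet $P_i$. Such a set contains $v_i$, or is crossed by $N_i$, or has its base edge on $P_i$. An edge is on at most two paths. With (4) this gives $\sum e_i=O(\alpha+u)$.

The labelled sets that fit $I_i$ have a common code $g_i$. If there are none, let $g_i$ be a new code. The codes $g_i$ are distinct. Let $m_i$ be the mass of the regular sets containing $v_i$. Then
$$m_i\ge\mu_i-e_i,\qquad\|p(v_i)-m_ig_i\|\le e_i.\tag{6}$$

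Call a regular set *backward for $i$* if it contains $c_i$ but not $v_i$. Its code is not $g_i$. Among the backward sets for $i$, choose the code carrying the most mass. Let $t_i$ be the mass of those with other codes.

**Claim 2** $\sum t_i\le2\alpha$.

A backward set for $i$ is crossed by $P_i$ only at its base edge. So it meets $P_i$ in an initial segment. If $S,S'$ are both backward for $i$, the only edge of $M^+$ that crosses $S\cap S'$ is the base edge nearer to $c_i$. Thus $S\cap S'$ and $S\cup S'$ are odd, and moving mass from $S,S'$ to these sets gives a reduction.

If the codes of $S$ and $S'$ differ then $|S\cap S'|\le0.22s$. By (3), moving one unit from each lowers the penalty by at least $\varepsilon s/100$. The backward sets for $i$ can be fractionally paired, with different codes in each pair, so that the pairs have total value at least $t_i/2$.

No set is backward for two indices $i,j$. Indeed its base edge would be $b_ib_j$, and it would contain both ends. So all these moves can be made at once, and stability gives the claim. $\diamondsuit$

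By (5), the regular sets crossed by the pair $v_ic_i$ have mass at least $\mu_i-e_i$. In the vector $p(c_i)-m_ig_i$, those containing $v_i$ contribute multiples of $-g_i$. The backward ones contribute multiples of their own codes. Other regular sets contribute nothing. Look at an entry where $g_i$ differs from the chosen backward code, or at any entry if no set is backward. It shows
$$\|p(c_i)-m_ig_i\|\ge\mu_i-2e_i-2t_i .\tag{7}$$

Now form the balls of Lemma 3.1. By (6) and (7), $P_i$ crosses $B(i,\theta)$ whenever $e_i<\theta<\mu_i-2e_i-2t_i$. These pairs $(i,\theta)$ have measure at least $|z|-O(\alpha+u)$. By (4), the pairs whose ball is crossed by some $N_j$ have measure at most $\alpha$. So the balls crossed by $M^+$ have measure at least $|z|-O(\alpha+u)$.

On the other hand, the integral over all balls of the number of crossing edges of $M^+$ is at most $\ell_p(M^+)\le|z|$. Hence the balls crossed exactly once have measure at least $|z|-O(\alpha+u)$. These balls are odd unions of cores, and they form $\hat z$. $\Box$

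The protocol must choose its labelling before it knows the packing. Convexity makes this possible.

**Lemma 3.4** *Let $\mathcal Z$ be a compact convex set of $\alpha$-stable packings in one class. Some labelling leaves mass $O(\alpha)$ unlabelled in every $z\in\mathcal Z$.*

**Proof:** The mass that fails to fit a given system is linear in $z$. Apply the minimax theorem to Lemma 3.3(i). It gives a random system such that, for every $z\in\mathcal Z$, the expected mass failing to fit is $O(\alpha)$.

Call a set *popular* if it fits with probability greater than $1/2$. In every $z\in\mathcal Z$ the unpopular sets have mass $O(\alpha)$. Any two popular sets fit a common system. So they share either at most $0.22s$ vertices or at least $0.78s$. Since $2(0.78)-1.01>1/2$, sharing more than $s/2$ vertices is an equivalence relation on popular sets.

At most $n/(0.99s)$ inequivalent sets fit any one system. So there are fewer than $3n$ equivalence classes. Give each its own code. $\Box$

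## 4 The protocol for bounded duals

This section allows arbitrary real weights $w$. Assume the players know a structured matching for $G$ with $y\le R$. Define the cores and $z^-$ as in Section 2.1.

**Theorem 4.1** *Let $M$ be a maximum weight matching of $H$, and let $R/n\le\delta\le nR$. By revealing $O(n(nR/\delta)^{2/3}\log^6n)$ edges the players reach one of two outcomes.*

*(i) $\nu(H)>w(M)+\delta$.*

*(ii) They know duals $y'$, $z^-+z'$ that dominate $G$ and have objective at most $w(M)+8\delta$. Here $z'$ is a packing of unions of cores, with all depths at most $10R$.*

The players stop as soon as (i) holds. So for the rest of the section we assume $\nu(H)\le w(M)+\delta$.

### 4.1 The potential

Let $C$ denote a sufficiently large constant. Use Section 3 with
$$k=\lceil C(nR/\delta)^{1/3}\rceil,\qquad\varepsilon=\frac{\delta}{4\Lambda nR}.$$
Let $d=\Theta(nk^2\log^2n)$ bound the total dimension of a vertex function, the space $\mathcal P$, and one map for each class. Put $\beta=Cd\ln n/\delta$.

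Let $\hat w(e)=w(e)-z^-\{S:e\subseteq S\}$, and let $\hat w(vr)=0$. Let $\kappa$ be the contribution of $z^-$ to the objective.

Consider a point $x=(a,\mathbf p)\in\mathbb R^V\times\mathcal P$ and a packing $z$ of large admissible sets. The pair $(x,z)$ is *feasible* for $H$ if $a\le5R$ and
$$a(e)-\big(\ell_{\mathbf p}(e)+\varphi_z(e)\big)/2\ \ge\ \hat w(e)\tag{8}$$
for every $e\in H$ and every pair $e=vr$. Its *cost* is
$$c(x,z)=\kappa+a(V)-(|\mathbf p|+|z|)/2+\mathrm{pen}(z)-w(M).$$

The feasible pairs form a compact convex set, and $c$ is affine on it. The constraints for the pairs $vr$ show that $\|x\|\le10R$ and that $z$ has depth at most $10R$. By Lemma 3.2(ii) and (2), a feasible pair gives duals that dominate $M$. So $c\ge0$.

Normalize Lebesgue measure on the points $x$ so that $\{\|x\|\le R\}$ has volume 1. Define
$$F_H(z)=\ln\int_{(x,z)\text{ feasible for }H}e^{-\beta c(x,z)}\,dx,\qquad F^*_H=\max_zF_H(z).$$
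The function $F_H$ is upper semicontinuous. It is concave because marginals of log-concave functions are log-concave (Prékopa's theorem; see [10]). Revealing an edge cannot increase it.

We use the following operation twice. Suppose $(x,z)$ is feasible and $\psi$ is a reduction of $z$. Split $\psi$ into packings $\psi_{\rm small}$ and $\psi_{\rm large}$. Then
$$(x+\iota(\psi_{\rm small}),\ \psi_{\rm large})\text{ is feasible, with cost at most } c(x,z)-\mathrm{pen}(z)+\mathrm{pen}(\psi).\tag{9}$$
This follows from Lemma 3.2(i) and the triangle inequality. The change to $x$ is a translation that depends only on $\psi$, so it preserves volume.

**Lemma 4.2** $-5\beta\delta\le F_H^*\le d\ln10$.

**Proof:** The upper bound holds since $c\ge0$ and $\|x\|\le10R$.

For the lower bound take the optimum duals for $H$ given by Lemma 2.2, and write $y',z'$ in the form (2). They have $a\le4R$, and the total objective is at most $w(M)+\delta$. By (1), the sets of $z'$ that $M$ does not respect have mass at most $\delta$. Delete them, and transfer the small sets to $\mathcal P$. The large sets have penalty at most $\varepsilon\Lambda\cdot4nR=\delta$. We get a feasible pair of cost at most $3\delta$.

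Raise every $a(v)$ by $\delta/2n$. Now any perturbation of $x$ of norm at most $\delta/(2n(L+2))$ leaves the pair feasible, with cost at most $4\delta$. These perturbations have volume $n^{-O(d)}$. So $F^*_H\ge-4\beta\delta-O(d\log n)\ge-5\beta\delta$. $\Box$

The next lemma says that letting $z$ vary with $x$ adds only $O(n\log n)$ to the potential. It matters that this is much smaller than $d$.

**Lemma 4.3** *Let the maximum below range over all $z$ with $(x,z)$ feasible for $H$. Then*
$$\int\max_z e^{-\beta c(x,z)}\,dx\le\exp\big(F^*_H+O(n\log n)\big).$$

**Proof:** Given a feasible pair, take the laminar reduction of Lemma 2.3 and apply (9), first rounding its values down to multiples of $1/\beta$. A laminar family has fewer than $2n$ sets. So rounding preserves feasibility and raises the cost by at most $n/\beta$.

There are $n^{O(n)}$ laminar families. Each value has at most $10R\beta+1=n^{O(1)}$ choices. So only $n^{O(n)}$ rounded packings $\psi$ arise. For each of them, the integral over the points $x$ that use $\psi$ is at most $\exp(n+F_H(\psi_{\rm large}))$. Sum over $\psi$. $\Box$

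### 4.2 Epochs

The protocol runs in epochs. Let $H_0$ be the set $H$ at the start of an epoch, and let $F_0=F^*_{H_0}$. The epoch ends as soon as $F^*_H\le F_0-n$. By Lemma 4.2 there are $O(k^2\log^3n)$ epochs. Define the compact convex set
$$\mathcal Z=\{z:F_{H_0}(z)\ge F_0-n\}.$$

Take $z\in\mathcal Z$. By (9), a reduction of $z$ that saves more than $n/\beta$ in penalty would push $F_{H_0}$ above its maximum. In particular this holds for a reduction that changes only one class $s$. So that part of $z$ is $\alpha$-stable, with
$$\alpha=\frac{100\,n}{\beta\varepsilon k}=O\Big(\frac{nR}{k^3\log^2 n}\Big).$$

For each class the players choose a labelling by Lemma 3.4. Let $Az$ be the tuple of sketches of $z$, one for each class. The operator $A$ is linear, and its range lies in a space of dimension $O(n\log^2n)$. For a tuple $Q$ of maps let $\ell_Q$ be the sum of their lengths. Thus $\ell_{Az}\le\varphi_z$.

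Apply Lemma 3.3(ii) to each class and add the results. The total loss is $O(\Lambda\alpha)$, which is at most $\delta$ by the choice of $k$. Hence
$$\text{every }z\in\mathcal Z\text{ has a packing }\hat z\text{ of unions of cores with }\varphi_{\hat z}\le\ell_{Az},\quad|\hat z|\ge|z|-\delta.\tag{10}$$

Let $\rho=\delta/(n\Lambda)$. Normalize the measure on tuples $Q$ so that a ball of radius $\rho$ has volume 1. Define
$$\Phi(x,Q)=\max\{e^{-\beta c(x,z)}:z\in\mathcal Z,\ (x,z)\text{ feasible for }H_0,\ \|Q-Az\|\le\rho\},$$
where an empty maximum is 0. This function is log-concave. It vanishes unless $\|Q\|\le10R+\rho$. So Lemma 4.3 gives
$$\iint\Phi\le\exp\big(F_0+O(n\log^3n)\big).\tag{11}$$

The *cut* for an edge $e$ is the convex constraint
$$a(e)-\big(\ell_{\mathbf p}(e)+\ell_Q(e)\big)/2\ \ge\ \hat w(e)-\Lambda\rho .$$
If $(x,z)$ satisfies (8) for $e$, then $(x,Q)$ satisfies the cut whenever $\|Q-Az\|\le\rho$.

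The epoch repeats the following step.

> Restrict $\Phi$ to the points satisfying the cuts made so far in this epoch, and compute its centroid $(\bar x,\bar Q)$. If a player has an edge whose cut the centroid violates, reveal one such edge and make its cut. If neither player has one, halt.

We need two facts about an integrable log-concave function on $\mathbb R^N$. Every halfspace containing its centroid carries at least a $1/e$ fraction of its integral [10]. Its value at the centroid is at least $e^{-N}$ times its supremum [5].

**Proof of Theorem 4.1:** Suppose the epoch has not ended. Then a maximizer $z$ of $F_H$ has $F_H(z)>F_0-n$, so it belongs to $\mathcal Z$. Every point $(x,Q)$ with $(x,z)$ feasible for $H$ and $\|Q-Az\|\le\rho$ satisfies all cuts made so far. So the restricted integral is at least $\exp(F_0-n)$.

A violated cut removes a halfspace containing the centroid. It therefore multiplies the integral by at most $1-1/e$. By (11), an epoch makes $O(n\log^3n)$ cuts. All epochs together reveal $O(nk^2\log^6n)$ edges, as claimed.

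Suppose the protocol halts. We have $F_H(z)\ge-5\beta\delta$ for the maximizer $z$, and the feasible $x$ have volume at most $10^d$. So the restricted function has supremum at least $e^{-5\beta\delta}10^{-d}$. Hence $\Phi(\bar x,\bar Q)\ge e^{-6\beta\delta}$. This means that some $\bar z\in\mathcal Z$ has $(\bar x,\bar z)$ feasible for $H_0$, $\|\bar Q-A\bar z\|\le\rho$, and $c(\bar x,\bar z)\le6\delta$.

Write $\bar x=(a,\mathbf p)$. Let $z'$ be the sum of the packing that Lemma 3.2(ii) gives for $\mathbf p$ and the packing that (10) gives for $\bar z$. The constraints (8) for the pairs $vr$ show that $z'$ has depth at most $2a(v)\le10R$ at each $v$.

Every edge of $G$ satisfies its cut at the centroid, and $\ell_{A\bar z}\le\ell_{\bar Q}+2\Lambda\rho$. So after raising each $a(v)$ by $\Lambda\rho$, every edge has $a(e)-\varphi_{z'}(e)/2\ge\hat w(e)$. The objective, including $\kappa$, is at most
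$$w(M)+6\delta+\delta/2+n\Lambda\rho\le w(M)+8\delta .$$
This is outcome (ii). $\Box$

## 5 Scaling

The recursion produces real weights, so we prove the result in the following form. The amounts by which weights are lowered are determined by the transcript.

**Theorem 5.1** *Let the weights be real numbers at most $W$, where $W\ge1$, and let $0<\eta\le1$. The players can lower each weight by at most $\eta$ and find an optimum structured matching for the new weights, revealing $O(n^{7/5}\log^6n\,\log^2(nW/\eta))$ edges.*

**Proof:** If $n$ is below a suitable constant, reveal all edges. Otherwise put $f=\lceil n^{2/5}\rceil$ and $\tau=100n/f$.

The players maintain a nonnegative function $\lambda$ on vertices, and they work with the weights $w(e)-\lambda(e)$. For these weights they keep

- a structured matching for $G$, with duals $y,z$, whose blossoms have at most $\tau$ vertices, and
- a matching $M\subseteq H$ whose weight is within $\Delta$ of the objective.

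Initially $\lambda=0$, $y=W/2$, $z=0$, both matchings are empty, and $\Delta=nW/2$. Each scale halves $\Delta$. We stop when $\Delta\le f\eta/4$, after $J=O(\log(nW/\eta))$ scales.

Given $R>0$, define $\xi=(y-R)^+$ and $w'(e)=w(e)-\lambda(e)-\xi(e)$. Replacing $y$ by $y-\xi$ gives a structured matching for $w'$ with vertex duals at most $R$. Its objective is the old one minus $\xi(V)$. This is at most $w'(M)+\Delta$.

**Claim** *If a matching $M'$ has $w'(M')\ge w'(M)$, then at most $\Delta/R$ of its free vertices have $\xi>0$.*

Each such vertex has $y-\xi=R$. Apply (1) to $M'$ and the duals $y-\xi,z$. $\diamondsuit$

A scale sets $R=\Delta/f$ and $\delta=\Delta/20$. It has four steps.

*Step 1.* Apply Theorem 4.1 to the weights $w'$ and a maximum weight matching $M'$ of $H$. On outcome (i), recompute $M'$ and repeat. Each repetition raises $w'(M')$ by more than $\delta$, so there are at most 20. We end with duals $y'$, $z^-+z'$ whose objective is within $8\delta$ of $w'(M')$. This step reveals $O(n(n/f)^{2/3}\log^6n)=O(n^{7/5}\log^6n)$ edges.

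*Step 2.* Write $y',z'$ in the form (2) and hold $a$ fixed. Replace $z'$ by a laminar reduction, and delete its sets with more than $\tau$ vertices. Depths are at most $10R$, so the deleted mass is at most $10nR/\tau=2\delta$. The objective rises by at most $\delta$.

Partition $V$ into *parts*, the maximal sets among the cores and the remaining sets of $z'$. Each part has at most $\tau$ vertices. Each set of $z^-+z'$ lies in a part.

*Step 3.* Add $\xi(v)$ to $\lambda(v)$ if $v$ is free in $M'$, and to $y'(v)$ otherwise. The duals now dominate the weights $w-\lambda$, and their objective is within $9\delta$ of the weight of $M'$. By the Claim, the support of $\lambda$ gains at most $f$ vertices.

*Step 4.* Solve the subgraph induced by each part recursively, with weights $w(e)-\lambda(e)-y'(e)$ and tolerance $\eta/(40nJ)$. For these weights, the restriction of $z^-+z'$ to the part, with zero vertex duals, is dominating. So the objective returned is no larger than the contribution of that restriction.

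Combine the returned structured matchings, and add $y'$ to their vertex duals. Edges between parts are dominated by $y'$ alone. So we get a structured matching for $G$ whose blossoms lie in parts, and the objective has not increased. The recursive calls lower the weight of $M'$ by at most $\eta/80\le\delta$. Thus the gap is at most $10\delta=\Delta/2$. Set $M=M'$. This completes the scale.

After the last scale, define $\xi$ and $w'$ using $R=\eta/4$. Run Edmonds' algorithm on $H$ alone, which needs no communication. Lower the weight of every unrevealed edge by $2R$. By the last assertion of Lemma 2.2, the result is an optimum structured matching for all of $G$, for the lowered weights $w'$. By the Claim, at most $f$ of its free vertices have $\xi>0$.

Add $\lambda+\xi$ back to the weights and to the vertex duals. We get a structured matching for the lowered weights $w$, with at most $(J+1)f$ active vertices. Finish by Lemma 2.1, revealing $O(Jfn)$ edges. Each weight has been lowered by at most $\eta/2+J\eta/(40nJ)\le\eta$.

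It remains to count the recursive calls. They have $O(n^{3/5})$ vertices, and they too use $O(J)$ scales. Their own recursive calls have $O(n^{9/25})$ vertices, and we solve these by revealing all edges. The number of edges revealed per vertex is therefore
$$O\big(Jn^{2/5}\log^6n+J^2n^{6/25}\log^6n+J^2n^{9/25}\big).\qquad\Box$$

**Proof of Theorem 1.1:** Use Theorem 5.1 with $\eta=1/n$. The weight of any matching changes by at most $1/2$. Since the original weights are integers, the matching found is maximum for them. Each revealed edge costs $O(\log nW)$ bits. For perfect matching, first add $2nW+2$ to every weight. $\Box$

**Corollary 5.2** *For integer weights of magnitude at most $W$, the following problems have deterministic protocols within the bound of Theorem 1.1.*

*(i) In a critical graph, find a maximum weight perfect matching $M_v$ of $G-v$ for every $v$. This gives Gabow's canonical vertex duals $-w(M_v)$.*

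*(ii) In a simple undirected graph, find a negative cycle or else shortest paths from a given vertex $s$ to all vertices reachable from it.*

**Proof:** (i) Add $2nW+2$ to all weights and apply Theorem 5.1 with $\eta=1/n$. One vertex is left free. Run one more search from it, now allowing $y$ to become negative. On a critical graph this ends with a blossom containing every vertex, and it gives an optimum matching structure for the lowered weights [6, Section 4.1]. The search reveals $O(n)$ edges. The blossom tree provides every $M_v$, and integrality makes these matchings maximum for the original weights.

(ii) We use the usual reduction to minimum weight perfect matching [11]. Reveal negative edges until they contain a cycle or all are known. This takes at most $n$ edges.

Replace each vertex $v$ by two copies $v_1,v_2$ joined by an edge of weight 0. Replace a nonnegative edge $uv$ by the four edges $u_iv_j$, each of weight $2w(uv)$. Replace a negative edge $uv$ by two new vertices joined by an edge of weight 0. Join one of them to $u_1,u_2$ and the other to $v_1,v_2$, by edges of weight $w(uv)$. The new graph has at most $4n$ vertices.

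Perfect matchings correspond to collections of disjoint cycles and doubled nonnegative edges, with weights doubled. So Theorem 1.1 finds a negative cycle if there is one. Otherwise delete $s_2$, and make the graph critical by joining all pairs with edges of prohibitive weight. For a reachable vertex $t\ne s$, a minimum weight matching that misses $t_2$ contains a shortest $st$-path. Part (i), applied to the negated weights, finds all these matchings. $\Box$

## 6 Conclusions

We end with three questions.

1. Does weighted matching on general graphs have a protocol with $\tilde O(n)$ bits? Our argument does not give one. The penalty of Section 3.2 must be weak enough to leave the optimum nearly unchanged, and so it controls only large blossoms.

2. Can the space $\mathcal P$ be replaced by one of dimension $\tilde O(nk)$? The factor $k^2$ comes only from the superimposed code. With a factor $k$, the same argument would give the exponent $4/3$.

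3. Is there an analog of Lemma 3.3 for $f$-factors? The analog of Lemma 2.4 should come from Section 5 of [6]. The standard reduction to matching does not suffice, since it creates a vertex for every edge.
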